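# Online Submodular Partition with Unknown Curvature: The Best Guarantee That Is Nowhere Worse Than Greedy's

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online submodular welfare maximization (the partition problem) with monotone valuations, arbitrarily many users and an oblivious adversary. Without knowing the curvature $c$, the greedy algorithm obtains a fraction $1/(1+c)$ of the optimum. We give an algorithm that also does not know $c$, uses one random bit, and obtains

$$1-\tfrac34c+\tfrac14c^2$$

in expectation for every $c$. This is strictly better for all $0<c<1$. We then show that no randomized online algorithm that matches the greedy guarantee at $c=0$ and $c=1$ exceeds this curve at any point, even with unlimited computation. The random bit is necessary: a deterministic $1/2$-competitive algorithm cannot beat $1/(1+c)$ at any curvature. An analogous deterministic limit holds for the discriminant guarantee of Rajaraman and Vaze.

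## 1 Introduction

In the online submodular partition problem, resources arrive one at a time, and each must be given irrevocably to one of several users with monotone submodular valuations. The greedy algorithm picks the user with the largest increment and is $1/2$-competitive [4, 10]. No polynomial-time algorithm has a better constant unless NP = RP [6]. Better ratios are known for a bounded number of users [3] and for random arrival order [1, 9].

Greedy usually does much better than $1/2$, and instance dependent guarantees aim to explain why. The analysis of Conforti and Cornuéjols [2] gives $1/(1+c)$, where the *curvature* $c\in[0,1]$ measures the distance from additivity. Rajaraman and Vaze [11] refined this to $\min\{1,1/(c+1/d)\}$, where the *discriminant* $d$ is the factor by which each greedy choice beats the runner-up. One algorithm delivers all these guarantees without being told $c$ or $d$.

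Algorithms that are told $c$ can do better. Offline, Sviridenko, Vondrák and Ward [12] obtain $1-c/e-\epsilon$ by splitting off an additive part of the objective. For one pass in resource allocation games, Konda et al. [8] obtain $1-c/2$ with utilities designed from the welfare rules. The same ratio is available for general valuations when $c$ is known (Remark 1). Online, however, curvature depends on resources that have not arrived, and the last one can raise it from $0$ to $1$.

The first question is therefore whether an algorithm that does not know $c$ can improve on $1/(1+c)$ without falling below it anywhere. We know of no earlier algorithm that does. We give one, with ratio

$$r^*(c)=1-\frac{3c}{4}+\frac{c^2}{4}=\frac1{1+c}+\frac{c(1-c)^2}{4(1+c)}. \tag{1}$$

It maintains two allocations and follows one of them, chosen by a fair coin. Both make the greedy choice when the discriminant is large, and they may separate at near-ties.

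The second question is how much further one can go. One might expect a family of incomparable algorithms, each favouring some range of curvatures. In fact there is a single best curve. Every randomized algorithm that is optimal on additive instances and $1/2$-competitive in general has ratio at most $r^*(c)$ at every $c$. For deterministic algorithms, the best curve under the same requirement is $1/(1+c)$ itself.

The analysis uses the decomposition of [12]. Growing two greedy solutions together is familiar from non-monotone maximization [5]. The hard instances hide the correct user until after each decision, in the spirit of [6, 7], and use the second-order supermodularity property studied in [9]. The main new tools are an inequality that bounds each optimal element by the cheaper of two charges (Lemma 1), and a condition that every $1/2$-competitive algorithm must satisfy (Lemma 3).

## 2 Online Monotone Submodular Partition Problem

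**Problem 1.** There are $m$ users. User $u$ has a monotone submodular valuation $Z_u$ on a set of $n$ resources, with $Z_u(\emptyset)=0$. Resources arrive in sequence, and each must be allocated to one user on arrival. Valuations can be queried only on resources that have arrived. The goal is to maximize the sum of the valuations. The instance is fixed before the algorithm draws its random bits.

For a set $S$ of user-resource pairs, let $Z(S)=\sum_u Z_u(S_u)$, where $S_u=\{j:(u,j)\in S\}$. This is defined even if a resource occurs in several pairs. Write $f(T\mid S)=f(S\cup T)-f(S)$ for any set function $f$, and $\rho^u_j(S)=Z((u,j)\mid S)$. An optimal allocation is denoted by $\Omega$.

**Definition 1 (Curvature).** The curvature of an instance is the least $c\ge0$ such that $\rho_j^u(S)\ge(1-c)\rho_j^u(\emptyset)$ whenever $(u,j)\notin S$.

**Definition 2 (Guarantee).** For an online algorithm $\mathcal A$, let $r_{\mathcal A}(c)$ be the infimum of $\mathbb E[Z(\mathcal A)]/Z(\Omega)$ over all instances of curvature at most $c$, with any numbers of users and resources.

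**Definition 3 (Discriminant [11]).** The discriminant of a greedy step is the increment of the chosen user divided by the largest increment of another user. It is $\infty$ if the denominator is zero. The discriminant of an instance is the minimum over the greedy run.

**Theorem 1 ([2, 11]).** On an instance with curvature at most $c$ and discriminant at least $d$, the greedy allocation $G$ satisfies $Z(G)\ge\min\{1,1/(c+1/d)\}\,Z(\Omega)$.

**Remark 1.** Put $k=1-c$, $\ell(S)=\sum_{x\in S}Z(\{x\})$ and $g=Z-k\ell$. Then $g$ is monotone and submodular, and $0\le g\le c\ell$. If $c$ is known, one can run greedy on $g+2k\ell$. Its output $S$ satisfies

$$g(S)+2k\ell(S)\ge g(\Omega)-g(S)+2k\ell(\Omega),$$

so $Z(S)\ge(1-c/2)Z(\Omega)$. Theorem 3 shows that, for $0<c<1$, no algorithm with this ratio is $1/2$-competitive in general.

## 3 Online Partition with Unknown Curvature

**Algorithm 1: PAIRED-GREEDY**

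Start with $A=B=\emptyset$. Flip one fair coin to decide which of them is the actual allocation. When resource $j$ arrives, compute for each user

$$a_u=\rho_j^u(A),\qquad b_u=\rho_j^u(B),\qquad \ell_u=\rho_j^u(\emptyset),\qquad w_u=\rho_j^u(A\cup B).$$

1. If some user $e$ has $a_e+b_e\ge\frac{1+\sqrt2}{2}(a_u+b_u)$ for all $u\ne e$, add $(e,j)$ to both allocations, breaking ties as greedy does. Go to the next resource.
2. Otherwise, let $\beta_u=\min\{a_u+b_u,\ \ell_u+w_u\}$, and let $e$ maximize $\beta_u$. Put
$$\mu=\max\{a_e,b_e\},\qquad \kappa=\min_{u:\,\ell_u>0}w_u/\ell_u .$$
Call $u\ne e$ a *rival* if $\kappa\ell_u+w_u\ge2\kappa\mu$.
3. If there is no rival, add $(e,j)$ to both allocations.
4. Otherwise, let $f$ be a rival with the largest $\beta_f$. If $a_e+b_f\ge b_e+a_f$, add $(e,j)$ to $A$ and $(f,j)$ to $B$. If not, add $(f,j)$ to $A$ and $(e,j)$ to $B$.

The algorithm makes $O(m)$ value queries per resource. The pair $(A,B)$ does not depend on the coin.

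**Theorem 2.** On every instance of Problem 1 with curvature at most $c$,

$$\frac{Z(A)+Z(B)}2\ \ge\ r^*(c)\,Z(\Omega).$$

If the discriminant of the instance is at least $(1+\sqrt2)/2$, then $A=B=G$, so Theorem 1 applies as well.

*Discussion:* Greedy is hurt when it collects value that later resources would have supplied anyway. The increment $w_u$ warns of this, because it shows how quickly a user saturates when given both bundles. The score $\beta_u$ is lowered for such users. Lemma 1 shows that lowering it costs nothing in the worst case.

**Proof Sketch:** Lemma 1 bounds $Z(\Omega)$ by a function of $(A,B)$ plus one charge for each optimal pair. We define a potential that depends on $c$. Each step raises it by at least the charge of every user, for every $c$ consistent with the observed increments. ∎

## 4 Tightness of the Guarantees

**Theorem 3.** For every $0<c<1$ and $\zeta>0$ there is an $\epsilon>0$ with the following property. Let $\mathcal A$ be a randomized online algorithm, with unlimited computation, such that $r_{\mathcal A}(1)\ge\frac12-\epsilon$.

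1. If $r_{\mathcal A}(0)\ge1-\epsilon$, then $r_{\mathcal A}(c)\le r^*(c)+\zeta$.
2. With no assumption on $r_{\mathcal A}(0)$,
$$r_{\mathcal A}(c)\le\frac12+\frac{1-c}{1+c+\sqrt{1+c^2}}+\zeta .$$

*Discussion:* By Theorems 2 and 3, $r^*$ is the pointwise maximum of all guarantees that are nowhere below $1/(1+c)$. The limit applies even to an algorithm designed for one particular $c$.

Part 2 shows that giving up optimality on additive instances gains little. Apart from $\zeta$, its bound exceeds $r^*(c)$ by at most $(1-c)c^3/16<0.007$. We do not claim that this second bound is attained. Both parts use instances with many users.

**Proof Sketch:** At any time, the adversary can append a continuation that halves the worth of what the algorithm holds. An algorithm that must stay $1/2$-competitive therefore cannot afford slightly inferior choices. We use this to force it to spread resources evenly over users with quadratic valuations. That destroys three quarters of the non-additive value of the next batch. Chaining such batches gives (1). ∎

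**Theorem 4.** Let $d\ge1$ and $0<c<1$. Suppose a deterministic online algorithm has ratio at least $d/(d+1)$ on all instances of discriminant at least $d$. Then its worst-case ratio on those that also have curvature at most $c$ is at most $\min\{1,1/(c+1/d)\}$.

*Discussion:* Rajaraman and Vaze give examples on which greedy meets their partition bound. Theorem 4 shows that the bound limits every deterministic algorithm that matches it at $c=1$. For $d=1$, it shows that the random bit in Algorithm 1 cannot be removed.

## 5 Appendix

Throughout, $k=1-c$.

### 5.1 Intermediate Lemmas

**Lemma 1.** Let $g$ be monotone and submodular with $g(\emptyset)=0$. For any sets $A,B,O$, with $U=A\cup B$,

$$(2+k)g(O)+k\,g(U)\le(1+k)[g(A)+g(B)]+\sum_{o\in O}\min\Big\{(1+k)[g(o\mid A)+g(o\mid B)],\ (1+k)g(o)+g(o\mid U)\Big\}.$$

*Proof.* Let $X\subseteq O$ contain the elements for which the first term attains the minimum, and let $Y=O\setminus X$. Submodularity and monotonicity give

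$$g(X)+g(X\cup U)\le g(X\cup A)+g(X\cup B)\le g(A)+g(B)+\sum_{o\in X}[g(o\mid A)+g(o\mid B)].$$

Multiply by $1+k$. Bound the left side below using

$$g(X)\ge g(O)-\sum_{o\in Y}g(o),\qquad g(X\cup U)\ge g(O)-\sum_{o\in Y}g(o\mid U),\qquad g(X\cup U)\ge g(U),$$

with weights $1+k$, $1$ and $k$, respectively. ∎

**Rounds.** A *round* for $M$ users with parameter $\tau>0$ consists of resources $1,\dots,N$, where $N=\lceil\tau M^2\rceil$. Each resource has an independent, uniformly random *owner*. Let $O_u$ be the set owned by $u$.

Given the owners, define a random set $\omega_u$ as follows. Sample each resource independently with probability $1/M$, then delete everything after the first sampled member of $O_u$. Put

$$\chi_u(S)=\Pr[S\cap\omega_u\ne\emptyset].$$

This is a coverage function. Its restriction to the first $t$ resources depends only on the first $t-1$ owners. An online decision about resource $t$ is therefore independent of its owner.

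Consider an online rule that gives $A_u$ to user $u$ and withholds a set $W$ from all $M$ users. A bar denotes an average over users. Define

$$y_u=\chi_u(A_u),\qquad z_u=\chi_u(O_u\mid A_u),\qquad \theta=\frac{1-e^{-2\tau}}2,\qquad p_t=e^{-2t/M^2},$$

$$\Delta=\mathbb E\Big[\bar z-\bar y-M^{-2}\sum_{t\in W}p_t\Big].$$

**Lemma 2.** Fix $\tau$ and let $M\to\infty$. Uniformly over online rules, $\Delta\ge-o(1)$. Moreover, for each $\delta>0$ there is a constant $C_\delta$, independent of $\tau$, such that

$$\mathbb E\,\overline{|y-\theta|}\le\delta+C_\delta\Delta+o(1).$$

*Proof.* Let $v_u(t)=(1-1/M)^{|(A_u\cup O_u)\cap[t]|}$. The definition of $\omega_u$ gives

$$y_u+z_u=1-v_u(N),\qquad z_u=\frac1M\sum_{t\in O_u\setminus A_u}v_u(t-1). \tag{2}$$

Put $z'_u=M^{-2}\sum_{t=0}^{N-1}v_u(t)$. The difference $M^{-1}\sum_{t\in O_u}v_u(t-1)-z'_u$ is a sum of martingale differences with total variance at most $N/M^3$. Also $\mathbb E\sum_u|O_u\cap A_u|\le N/M$. Hence

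$$\mathbb E\,\overline{|z-z'|}=o(1). \tag{3}$$

Let $\pi_t=2p_t/M^2$ for $0\le t<N$, and let $\pi_N=p_N$. Then $\sum_{t'\ge t}\pi_{t'}=p_t+o(1)$, uniformly in $t$. Write $v_u(t)=p_te^{\xi_u(t)}$. By (2) and (3),

$$\mathbb E[\bar z-\bar y]=\mathbb E\big[2\bar z'-1+\bar v(N)\big]+o(1)=\mathbb E\sum_t\pi_t\,\overline{\big(e^{\xi(t)}-1\big)}+o(1).$$

Since $\sum_u|(A_u\cup O_u)\cap[t]|\le2t-|W\cap[t]|$, we have $\bar\xi(t)\ge|W\cap[t]|/M^2-o(1)$. Therefore

$$\sum_t\pi_t\bar\xi(t)\ge M^{-2}\sum_{t\in W}p_t-o(1).$$

With $\Gamma(\xi)=e^\xi-1-\xi\ge0$, this yields

$$\Delta\ge\mathbb E\sum_t\pi_t\,\overline{\Gamma(\xi(t))}-o(1), \tag{4}$$

which proves the first claim.

For the second, note that $\theta=1-p_N-M^{-2}\sum_{t<N}p_t+o(1)$. By (2),

$$|y_u-\theta|\le\sum_t\pi_t\big|e^{\xi_u(t)}-1\big|+|z_u-z_u'|+o(1).$$

The ratio $|e^\xi-1|/\Gamma(\xi)$ is bounded outside any neighbourhood of zero. So $|e^\xi-1|\le\delta+C_\delta\Gamma(\xi)$ for a suitable $C_\delta$. Now apply (3) and (4). ∎

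**Tests.** Call $h$ a *quotient* of a valuation $f$ if $h$ is monotone and submodular, $h(\emptyset)=0$, and $f-h$ is monotone.

Let $\mathcal D$ be a finitely supported distribution on instances with common users and resources. A *test* fixes a time $t$. For each instance in the support, it also specifies an allocation $O$ of the first $t$ resources, and quotients $h_u$ of the valuations restricted to those resources. Write $h(S)=\sum_u h_u(S_u)$. An online rule *passes* the test if its allocation $A$ at time $t$ satisfies

$$\mathbb E\,Z(A)\ge\mathbb E[h(O)-h(A)]-1. \tag{5}$$

An algorithm $\mathcal A$ and an integer $R$ define an *induced rule* for $\mathcal D$. Place the input in a uniformly random position among $R$ copies, and draw the other copies independently from $\mathcal D$. Different copies have disjoint users and resources. Present to $\mathcal A$ the first resource of every copy, then the second, and so on, and follow its decisions on the input copy. A resource sent to a user of another copy is worthless and counts as discarded.

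**Lemma 3.** For every $\mathcal D$ there are $R$ and $\epsilon>0$ such that, whenever $r_{\mathcal A}(1)\ge\frac12-\epsilon$, the induced rule passes every test.

*Proof.* Suppose each copy has $m_0$ users and all valuations are at most $D$. Fix a test and stop all copies at its time $t$. Append an independent round, with parameter $\tau$, for all $Rm_0$ users. For a constant $K\ge D$, extend the valuations by

$$Z_u^+(S)=Z_u(S)+\chi_u(S)\big(K+h_u(S)-Z_u(S)\big).$$

Here $Z_u$ and $h_u$ see only old resources, and $\chi_u$ sees only new ones.

An old resource $j$ has increment $(1-\chi_u(S))Z_u(j\mid S)+\chi_u(S)h_u(j\mid S)$. A new one has increment $\chi_u(j\mid S)(K+h_u(S)-Z_u(S))$. Because $h_u$ is a quotient, both are nonnegative and nonincreasing in $S$. Thus $Z_u^+$ is monotone and submodular.

An offline solution can use the test allocation on the old resources and give each new resource to its owner. The expected value of $\chi_u$ is then at least $1-e^{-\tau}$. So the expected optimum per user is at least

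$$K+\mathbb E\,\overline{h(O)}-2Ke^{-\tau}. \tag{6}$$

Let $A$ be the algorithm's allocation of the old resources. Twice its final value for user $u$ is at most

$$2Ky_u+Z_u(A_u)+h_u(A_u)+2D\,|y_u-\tfrac12|.$$

Nothing is withheld in the appended round, so (2) gives $2\,\mathbb E\bar y\le1-\Delta$. Take $K=\max\{D,2DC_\delta\}$. By Lemma 2, twice the algorithm's expected value per user is at most

$$K+\mathbb E\big[\overline{Z(A)}+\overline{h(A)}\big]+2D\delta+2De^{-\tau}+o(1), \tag{7}$$

where $o(1)$ refers to $R\to\infty$.

The algorithm is $(\frac12-\epsilon)$-competitive, and (6) is at most $2K$. Comparing (6) with (7) gives

$$\mathbb E\big[\overline{Z(A)}+\overline{h(A)}-\overline{h(O)}\big]\ge-2D\delta-4Ke^{-\tau}-4K\epsilon-o(1).$$

Choose $\delta$, then $\tau$ and $\epsilon$, and finally $R$, so that the right side is at least $-1/m_0$. None of these choices depends on the test. Multiplying by $m_0$ gives (5). ∎

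### 5.2 Proof of Theorem 2

If every greedy discriminant is at least $(1+\sqrt2)/2$, then by induction Step 1 always applies and $A=B=G$. It remains to prove the ratio.

Use $\ell$ and $g$ from Remark 1. We have $4r^*(c)=2+k+k^2$. Since $g\le(1-k)\ell$,

$$4r^*(c)Z(\Omega)\le(2+k)g(\Omega)+2k(1+k)\ell(\Omega). \tag{8}$$

Define the potential

$$\Psi=2[Z(A)+Z(B)]-(1+k)[g(A)+g(B)]+k\,g(A\cup B).$$

For a pair $o=(u,j)$, define its charge $C_u$ as $2k(1+k)\ell_u$ plus the minimum in Lemma 1, evaluated just after $j$ is allocated. That minimum can only decrease afterwards. So (8) and Lemma 1 give, at the end of the run,

$$4r^*(c)Z(\Omega)\le2[Z(A)+Z(B)]-\Psi+(\text{total charge of }\Omega).$$

Initially $\Psi=0$. It therefore suffices to show that, at every arrival, the increase $I$ of $\Psi$ is at least $C_u$ for every user $u$.

**Bounds on the charges.** We have $k\ell_u\le w_u\le\min\{a_u,b_u\}$ and $\max\{a_u,b_u\}\le\ell_u$. Evaluating the two terms of the minimum before the step gives

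$$C_u\le\min\big\{(1+k)(a_u+b_u),\ (1+k+k^2)\ell_u+w_u\big\}\le(1+k)\beta_u. \tag{9}$$

If $u$ receives the resource in at least one allocation, then

$$C_u\le(1+k)\big(k\ell_u+\max\{a_u,b_u\}\big). \tag{10}$$

If $e$ receives it in both, then $C_e=2k(1+k)\ell_e$, and

$$I=(1-k)(a_e+b_e)+(2k+k^2)\ell_e+kw_e\ \ge\ (1-k)(a_e+b_e)+C_e. \tag{11}$$

So in Steps 1 and 3 only the users other than $e$ remain to be checked.

**Step 1.** Since $2\ell_e\ge a_e+b_e$, (11) gives $I\ge(1+k^2)(a_e+b_e)$. The maximum of $(1+k)/(1+k^2)$ is $(1+\sqrt2)/2$. Hence $I\ge(1+k)(a_u+b_u)\ge C_u$ for all $u\ne e$.

**Rivals and non-rivals.** In the remaining steps, $k\le\kappa\le1$ and $w_u\ge\kappa\ell_u$ for every user. We claim that

$$C_u\le(1+k+k^2+\kappa)\mu\quad\text{if }u\ne e\text{ is not a rival}, \tag{12}$$

$$k\ell_u+w_u\ge(k+\kappa)\mu\quad\text{if }u\text{ is a rival}. \tag{13}$$

If $\kappa=0$, every $u\ne e$ is a rival and (13) is trivial. Otherwise put $v=w_u/\kappa\ge\ell_u$. Then $u$ is a rival exactly when $(\ell_u+v)/2\ge\mu$. The two claims follow from (9) and the inequalities

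$$(1+k+k^2)\ell_u+\kappa v\le(1+k+k^2+\kappa)\frac{\ell_u+v}2,\qquad k\ell_u+\kappa v\ge(k+\kappa)\frac{\ell_u+v}2 .$$

**Step 3.** We have $\ell_e\ge\mu$, $w_e\ge\kappa\mu$ and $a_e+b_e\ge(1+\kappa)\mu$. Substituting into the equality in (11) gives $I\ge(1+k+k^2+\kappa)\mu$. There are no rivals, so (12) covers every $u\ne e$.

**Step 4.** Since $e$ and $f$ are different users, their increments to $A\cup B$ add. Thus

$$I=(1-k)\max\{a_e+b_f,\ b_e+a_f\}+k(\ell_e+w_e+\ell_f+w_f).$$

Replacing the maximum by the average gives

$$I\ge\frac{1+k}2(\beta_e+\beta_f)\ge(1+k)\beta_f.$$

By (9), this covers all rivals, including $f$.

The maximum is also at least $\mu+w_f$. Using (13) and $w_e\ge k\ell_e$,

$$I\ge(1-k)\mu+k(\ell_e+w_e)+(k\ell_f+w_f)\ge(1+\kappa)\mu+k(1+k)\ell_e.$$

This covers $e$ by (10), because $\kappa\ge k$. It covers the non-rivals by (12), because $\ell_e\ge\mu$. ∎

### 5.3 Proof of Theorem 3: Tight example for the bound in Theorem 2

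#### 5.3.1 Parameters

Fix $s\in(0,\frac12]$ and integers $T,J\ge2$. All rounds below have parameter $\tau=s/T$. Put

$$\varphi(x)=1-\max\{0,\,1-x/T\}^2 .$$

The sequence $\varphi(x+1)-\varphi(x)$, for $x=0,1,\dots$, is nonnegative, nonincreasing and convex.

Let $\Phi(y_1,\dots,y_{T^2})=\mathbb E\,\varphi(\sum_iX_i)$, where the $X_i$ are independent Bernoulli variables with means $y_i$. This function is multilinear. Let $\lambda_i>0$ be its $i$-th partial derivative when the first $i-1$ coordinates equal $\theta$ and the others are zero. Define

$$\psi^*=\Phi(\theta,\dots,\theta)=\theta\sum_i\lambda_i,\qquad q=c\psi^*+k\lambda_1\tau T^2 .$$

Here $\lambda_1=\varphi(1)$. As $T\to\infty$, we have $T\theta\to s$ and $T\lambda_1\to2$. The law of large numbers gives

$$\psi^*\to2s-s^2,\qquad q\to c(2s-s^2)+2ks. \tag{14}$$

Put $\psi^*_0=1$ and $\psi^*_j=\psi^*$ for $j\ge1$, and define the scales

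$$V_0=1,\qquad V_{j+1}=V_j(1-c\psi^*_j)/q. \tag{15}$$

Asymptotic notation below refers to $M\to\infty$ with these parameters fixed.

#### 5.3.2 The instance

There are groups $0,\dots,J$ of $M$ users each, and one additive *outside user*. Resources arrive in stages $0,\dots,J$. Each resource has a reference price $P$, and $P(S)$ denotes the total price of a set.

1. **Stage 0** has one resource of price $1$ for each user $u$ of group 0. Let $\psi_u(S)=L_u(S)$ be the indicator that $S$ contains it. We treat this stage as the initial round.

2. **Stage $j\ge1$** consists of $T^2$ independent rounds for group $j$. For $u$ in that group, put
$$\psi_u(S)=\Phi\big(\chi_{u,1}(S),\dots,\chi_{u,T^2}(S)\big),\qquad L_u(S)=\frac{\lambda_1}M\,|S\cap\text{stage }j|,$$
where $\chi_{u,i}$ is the function of round $i$. Resource $t$ of round $i$ has price
$$P=\frac{V_j}M\,(c\lambda_ip_t+k\lambda_1).$$

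3. **Discounts.** Each round has a discount $\eta\in(0,1)$, chosen below. The outside user values each resource of the round at $(1-\eta)P$.

4. **Links between stages.** Deal the resources of stage $j+1$ cyclically to the users of group $j$. Prices are $O(1/M)$ and monotone within a round, so the total price dealt to user $u$ is $Q_u=qV_{j+1}+o(1)$. Let $\sigma_u$ be additive, with weight $(1-\eta)P/Q_u$ on each resource dealt to $u$ and zero elsewhere. Then $\sigma_u\le1$. For group $J$, put $\sigma_u=0$.

A user $u$ of group $j$ has valuation

$$Z_u=V_j\big[c\psi_u+kL_u+(1-c\psi_u)\sigma_u\big]. \tag{16}$$

We check that this is admissible. For $j\ge1$, we have $\psi_u(S)=\mathbb E\,\varphi(|H(S)|)$, where $H(S)$ is the set of rounds whose independent sample $\omega_u$ meets $S$. The map $H$ preserves unions, so $\psi_u$ is monotone and submodular. Also $\psi_u(x)\le L_u(x)$ for each resource $x$.

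The nonzero increments of (16) have one of the forms

$$V_j\big[c(1-\sigma_u(S))\psi_u(x\mid S)+kL_u(x)\big],\qquad V_j(1-c\psi_u(S))\sigma_u(x).$$

Each is nonincreasing in $S$ and at least $k$ times its value at $\emptyset$. So every instance is monotone and submodular, with curvature at most $c$. The random owners define a finitely supported distribution $\mathcal D$.

#### 5.3.3 The forced allocation

Give stage 0 the discount $1/M$. Call an online rule *safe* if it passes every test and, in expectation, misallocates at most one resource of stage 0. Such a resource is misallocated if it does not go to its user in group 0.

For a round, let $W$ be the set of its resources not given to the group of the current stage.

**Lemma 4.** The other discounts can be chosen as functions of $M$ tending to zero so that, uniformly over safe rules, every round of every stage $j\ge1$ satisfies:

- (a) $\mathbb E\,\overline{|y-\theta|}=o(1)$;
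- (b) $\mathbb E\,P(W)=o(M)$;
- (c) the expected welfare gained is at most $P(\text{round})+o(M)$.

*Proof.* We use induction over the rounds. Stage 0 satisfies (b) and (c), and it has $\mathbb E\,\overline{|\psi(A)-1|}=o(1)$.

Consider round $i$ of stage $j$, with its discount $\eta$ not yet fixed. All error terms up to (19) are independent of $\eta$ and of later discounts.

*Upper bound on the gain.* Let $\Lambda_u$ be the $i$-th partial derivative of $\Phi$ at the coordinates reached by user $u$ before this round. By (a) for earlier rounds, $\mathbb E\,\overline{|\Lambda-\lambda_i|}=o(1)$. Group $j$ gains exactly

$$V_j\Big[c\sum_u\Lambda_uy_u+\frac{k\lambda_1}M(N-|W|)\Big].$$

A resource of $W$ can benefit only the outside user, or the user of group $j-1$ to whom it was dealt. The former gains $(1-\eta)P$. The latter gains

$$V_{j-1}\big(1-c\psi_u(A_u)\big)(1-\eta)P/Q_u.$$

By induction, the mean of $|\psi_u(A_u)-\psi^*_{j-1}|$ over that group is $o(1)$ in expectation. By (15), $V_{j-1}(1-c\psi^*_{j-1})=Q_u+o(1)$. Since $\sigma_u\le1$, the expected gain from $W$ is at most $(1-\eta)\mathbb E\,P(W)+o(M)$.

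Put

$$F=V_j\big[c\lambda_iM\,\mathbb E\bar z+k\lambda_1N/M\big].$$

Adding the two contributions and using the definitions of $P$ and $\Delta$, we get

$$\mathbb E[\text{gain}]\le F-cV_j\lambda_iM\Delta-\eta\,\mathbb E\,P(W)+o(M). \tag{17}$$

*Lower bound on the gain.* Apply the following test at the end of the round.

- All resources of earlier rounds go to the outside user. Its quotient is its valuation restricted to those resources.
- Each resource of this round goes to its owner. For $u$ in group $j$, put
$$h_u(S)=Z_u(S)+Z_u(O_u)-Z_u(S\cup O_u).$$
- All other quotients are zero.

We verify that $h_u$ is a quotient for $u$ in group $j$. It vanishes at $\emptyset$, and both $h_u$ and $Z_u-h_u$ are monotone. At this time $Z_u=V_j(c\psi_u+kL_u)$, and $L_u$ contributes an additive function to $h_u$.

For the contribution of $\psi_u$, condition on the samples. If $O_u$ misses the sample of round $i$, the contribution is zero. Otherwise, writing $H=H(S)$, it is

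$$\varphi(1)-\mathbf 1[i\notin H]\,\big(\varphi(|H|+1)-\varphi(|H|)\big).$$

This is monotone and submodular in $H$, because the increments of $\varphi$ are nonnegative, nonincreasing and convex. Since $H(S)$ preserves unions, $h_u$ is submodular.

Now $h_u(O_u)-h_u(A_u)=Z_u(O_u\mid A_u)$, which equals

$$V_j\Big[c\Lambda_uz_u+\frac{k\lambda_1}M|O_u\setminus A_u|\Big].$$

In expectation, at most $N/M$ resources go to their owners. So group $j$ contributes $F+o(M)$ to the right side of (5).

The outside user contributes at least $P(\text{earlier rounds})-o(M)$, by (b) and because the earlier discounts tend to zero. By (c), the expected welfare before this round is at most $P(\text{earlier rounds})+o(M)$. Passing the test therefore requires

$$\mathbb E[\text{gain}]\ge F-o(M). \tag{18}$$

*Choice of the discount.* From (17) and (18),

$$cV_j\lambda_iM\Delta+\eta\,\mathbb E\,P(W)\le o(M). \tag{19}$$

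Lemma 2 gives $\Delta\ge-o(1)$. Hence $\Delta=o(1)$, and (a) follows from the same lemma.

Also $\eta\,\mathbb E\,P(W)\le\alpha_MM$ for a positive sequence $\alpha_M\to0$ that does not depend on $\eta$. Choosing $\eta=\sqrt{\alpha_M}$ gives (b).

By (a) and (b), the expected gain is at most

$$V_j[c\lambda_iM\theta+k\lambda_1N/M]+o(M)=P(\text{round})+o(M),$$

which is (c). ∎

#### 5.3.4 The ratio

By Lemma 4, every safe rule has expected welfare at most

$$M\Big(1+q\sum_{j=1}^JV_j\Big)+o(M).$$

Offline, give stage 0 to the outside user, and give every later resource to the user to whom it was dealt. On every instance in the support, this yields

$$M\Big(2+\sum_{j=1}^{J-1}V_j\Big)-o(M).$$

**Part 1.** Take $s=\frac12$. Let $M\to\infty$, then $T\to\infty$, then $J\to\infty$. By (14) and (15),

$$q\to1-\frac c4,\qquad V_1\to\frac{k}{1-c/4},\qquad \frac{V_{j+1}}{V_j}\to\frac{1-3c/4}{1-c/4}\quad(j\ge1).$$

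The limiting scales $V_1,V_2,\dots$ sum to $2k/c$. The ratio of the two welfare bounds therefore tends to

$$\frac{1+(1-c/4)\,2k/c}{2+2k/c}=1-\frac{3c}4+\frac{c^2}4 .$$

Fix $J,T,M$ for which the ratio is at most $r^*(c)+\zeta$. This fixes $\mathcal D$. Take $R$ and $\epsilon$ from Lemma 3, and decrease $\epsilon$ to at most $M^{-2}$. The rule induced by $\mathcal A$ passes every test.

Stage 0 of the $R$ copies is itself an additive instance with optimum $RM$. Each misallocation there loses at least $1/M$. So $r_{\mathcal A}(0)\ge1-\epsilon$ allows at most $\epsilon M^2\le1$ misallocations per copy in expectation, and the induced rule is safe.

Thus $\mathcal A$ obtains at most a fraction $r^*(c)+\zeta$ of the expected optimum on the $R$ copies. These instances have curvature at most $c$, and at least one of them witnesses part 1.

**Part 2.** Delete stage 0 and group 0, and start the recursion (15) from $V_1=1$. Safety now means only passing every test. Lemma 4 holds with the same proof, since a resource withheld in stage 1 can benefit only the outside user. The ratio of the welfare bounds tends, as $M\to\infty$, to

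$$q\sum_{j=1}^JV_j\Big/\sum_{j=1}^{J-1}V_j.$$

Take $s=1/(1+c+\sqrt{1+c^2})$, which solves $2c(2s-s^2)+2ks=1$. As $T\to\infty$, (14) gives $V_j\to1$ and $q\to\frac12+ks$. Let $J\to\infty$ and apply Lemma 3 as before. ∎

### 5.4 Proof of Theorem 4

There is nothing to prove unless $c+1/d>1$, that is, $dk<1$. We adapt the geometric example of [11].

Fix $n$ and a small $\eta>0$. Put

$$d_t=d+\eta^{\,n+1-t},\qquad x_1=1,\qquad x_{t+1}=d_{t+1}kx_t .$$

There are users $0,\dots,n$ and resources $1,\dots,n$.

- User 0 values only resource 1, at $1/d_1$.
- For $1\le t<n$, user $t$ values only resources $t$ and $t+1$, at $x_t$ each and $(1+k)x_t$ together.
- User $n$ values only resource $n$, at $x_n$.

The curvature is at most $c$. Greedy gives resource $t$ to user $t$, with discriminant $d_t>d$.

Suppose the algorithm first departs from greedy at time $t$, and let $A$ be its allocation then. Let $O$ give each resource $i<t$ to user $i-1$, and resource $t$ to user $t$. We have

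$$Z(A)\le\sum_{i<t}x_i+\frac{x_t}{d_t},\qquad Z(O\mid A)=\sum_{i<t}\frac{x_i}{d_i}+x_t.$$

Therefore

$$Z(O\mid A)-\frac{Z(A)}d\ge x_t\Big(1-\frac1{d\,d_t}\Big)-\sum_{i<t}x_i\Big(\frac1d-\frac1{d_i}\Big).$$

The first term is at least a positive constant times $\eta^{\,n+1-t}$, while the sum is $O(\eta^{\,n+2-t})$. So for small $\eta$,

$$Z(A\cup O)>(1+1/d)\,Z(A).$$

Now discard the remaining resources. For each user $u$, append one resource $j_u$ that is worthless to all other users, with

$$Z_u(S\cup\{j_u\})=Z_u(S\cup A_u).$$

The valuations remain monotone and submodular, and the appended steps have infinite discriminant. The algorithm gains nothing from these resources, while the optimum is at least $Z(A\cup O)$. Its ratio is below $d/(d+1)$, a contradiction.

Hence the algorithm agrees with greedy on the original instance and obtains $\sum_{t\le n}x_t$. Giving each resource $t$ to user $t-1$ yields $1/d_1+\sum_{t<n}x_t$. As $\eta\to0$ and then $n\to\infty$, the ratio of these values tends to

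$$\frac{1/(1-dk)}{1/d+1/(1-dk)}=\frac1{c+1/d}.\qquad∎$$

## References

1. N. Buchbinder, M. Feldman, Y. Filmus and M. Garg. Online submodular maximization: Beating 1/2 made simple. arXiv:1807.05529.
2. M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics* 7, 1984.
3. S. Dobzinski and M. Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. *SODA*, 2006.
4. M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.
5. K. Han, Z. Cao, S. Cui and B. Wu. Deterministic approximation for submodular maximization over a matroid in nearly linear time. *NeurIPS*, 2020.
6. M. Kapralov, I. Post and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. *SODA*, 2013. arXiv:1204.1025.
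7. R. M. Karp, U. V. Vazirani and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
8. R. Konda, R. Chandan, D. Grimsman and J. R. Marden. Optimal design of best response dynamics in resource allocation games. arXiv:2204.10364.
9. N. Korula, V. Mirrokni and M. Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. arXiv:1712.05450.
10. B. Lehmann, D. Lehmann and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55, 2006.
11. N. Rajaraman and R. Vaze. Submodular maximization under a matroid constraint: Asking more from an old friend, the greedy algorithm. arXiv:1810.12861.
12. M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research* 42, 2017.
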